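# Sparse inverse regression for clustered predictors at the minimax rate, without clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Guo (2023) estimate an $s$-sparse central subspace under a normal mixture predictor by first fitting the mixture. Their error bound is at best of order $(s_1s\log p/n)^{1/2}/\lambda_d$, where $s_1$ is the sparsity of the discriminant vectors and $\lambda_d$ is the signal strength. We improve it to $\{s\log(ep/s)/(n\lambda_d)\}^{1/2}$. This rate is minimax optimal, even for an oracle who knows the mixture and the cluster labels. Our estimator fits no mixture. The theory allows unequal covariance matrices, dense discriminant vectors, any degree of separation, and an arbitrary measurable link. When the signal is bounded below and the clusters have bounded spread, the optimal rate is also attained in polynomial time: from any consistent pilot at the optimal sample size, and without a pilot at a sample size polynomial in $s\log p$.

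## 1 Introduction

Sufficient dimension reduction (SDR) looks for a few linear combinations of a predictor $X\in\mathbb R^p$ that retain all its information about a response $Y$, that is, for a matrix $\beta$ with
$$Y\perp\!\!\!\perp X\mid\beta^\top X .$$
The smallest column space with this property is the central subspace (Cook, 1998). Let $\beta_0\in\mathbb R^{p\times d}$ be an orthonormal basis of it, and suppose that $\beta_0$ has at most $s$ nonzero rows. We measure the error of an estimator by $\delta(\hat\beta,\beta_0)$, the Frobenius distance between the two orthogonal projections.

Sliced inverse regression (SIR; Li, 1991) replaces $Y$ with the indicators $Y_1,\dots,Y_H$ of $H$ slices. Its high-dimensional theory includes a convex formulation (Tan et al., 2018) and minimax rates (Tan, Shi and Yu, 2020; Lin et al., 2021; Huang, Tian and Lin, 2023). SIR relies on the linearity of $E(X\mid\beta_0^\top X)$, which generally fails when $X$ is clustered.

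Luo and Guo (2023) addressed this by running SIR within the components of a mixture. In high dimensions they take a known number $q$ of components $N(\mu_i,\Sigma)$, with posterior probabilities $\pi_i(X)$. Their signal strength $\lambda_d$ is the $d$th largest eigenvalue of
$$\Sigma^{-1/2}\Big[\sum_{i,h}E\{(X-\mu_i)\pi_i(X)Y_h\}\,E\{(X-\mu_i)\pi_i(X)Y_h\}^\top\Big]\Sigma^{-1/2}.$$
They fit the mixture by the method of Cai, Ma and Zhang (2019). This requires a well-conditioned $\Sigma$, well-separated components, a good starting value, and $s_1$-sparse vectors $\Sigma^{-1}(\mu_i-\mu_j)$. Their Theorem 3 assumes, among other things, that $s_1s^2\log p=o(n)$. For fixed $d$ and the best tuning parameter, it gives
$$\delta(\hat\beta,\beta_0)=O_P\{\lambda_d^{-1}(s_1s\log p/n)^{1/2}\}.\tag{1}$$
We know of no better bound for this model.

There are other ways around the linearity condition. Xia et al. (2002), Li and Dong (2009) and Ma and Zhu (2012) smooth or model conditional moments, with $p$ fixed. Yuan et al. (2023) obtain the root-$n$ rate from smoothed gradients when the design density is known. The bounds of Tian (2026) inherit the error of a $p$-dimensional score estimator. Zhu et al. (2026) treat polynomial links on the hypercube, and Diakonikolas, Kane and Ma (2026) treat classification error under log-concave designs. None of these gives the sparse rate for an unknown mixture.

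In this paper we show that the clustering step can be dropped, together with its assumptions and its cost. Theorem 1 replaces (1) with
$$\delta(\hat\beta,\beta_0)\le C\Big\{\frac{s\log(ep/s)}{n\lambda_d}\Big\}^{1/2},\tag{2}$$
with no condition on the means or the weights. It also covers unequal covariance matrices, infinitely many components, and links for which $\lambda_d=0$. Theorem 2 gives a matching lower bound. The estimator in Theorem 1 searches over supports, and Theorems 3 and 4 give polynomial-time versions under further conditions.

The main observation is that two candidate subspaces can be compared within their joint span, which has dimension at most $2d$. There the signal of every mixture component is carried by a smooth function, however hard the component itself is to find.

Section 2 collects properties of normal mixtures. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 deals with computation, and the Appendix proves the deviation bounds. Throughout, $d$ and $H$ are fixed and $d$ and $s$ are known. Fixing $d$ loses nothing against Luo and Guo, who fix $q$ and $H$, because $\lambda_d>0$ forces $d\le qH$.

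## 2 Preliminaries on normal mixtures

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, $\|\xi\|_2=(E|\xi|^2)^{1/2}$, and $E_n$ for the mean over $n$ independent observations. Let $\mathcal O_s$ be the set of $p\times d$ matrices with orthonormal columns and at most $s$ nonzero rows. For any orthonormal $\beta$, the basis $\beta_0$ can be rotated so that $\|\beta-\beta_0\|_F\le\delta(\beta,\beta_0)$. Put
$$K=s\log(ep/s),\qquad \varepsilon=(K/n)^{1/2},$$
and assume $\varepsilon\le1$. All upper bounds remain valid, with the same proofs, if $K$ is any larger number not exceeding $n$.

For a constant $M\ge1$ we consider the following conditions.

**(C1)** For some latent variable $W$, $X\mid W\sim N(\mu_W,\Sigma_W)$ with $\Sigma_W\succeq M^{-1}I_p$.

**(C2)** There is a function $G$ of $W$, taking at most $M$ values, such that $X^\circ=X-E(X\mid G)$ satisfies $E\{\exp(v^\top X^\circ)\mid G\}\le\exp(M|v|^2)$ for all $v$.

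**(C3)** $E\exp(v^\top X)\le\exp(M|v|^2)$ for all $v$.

If $\Sigma_W\preceq MI_p$, then (C2) holds for every mixture with at most $M$ components, whatever its means and weights. It also holds for any number of components whose means lie in $M$ balls of radius $M^{1/2}$. Condition (C3) is the case of a single centered group, and is not needed for (2).

Constants $C,c>0$ depend only on $(M,d,H)$ and on their subscripts. "With high probability" means with probability at least $1-e^{-K}$. Enlarging $C$ multiplies this exponent by any fixed factor, so we may intersect a bounded number of such events.

Write $E(Y_h\mid X)=m_h(\beta_0^\top X)$, where $m_h:\mathbb R^d\to[0,1]$ is only measurable. By (C1) we may represent
$$X=U+\sigma Z,\qquad \sigma^2=1/(2M),$$
where $Z\sim N(0,I_p)$ is independent of $(U,W)$ and $U$ has a positive density. Let $\varphi$ be the $N(0,\sigma^2I)$ density in the relevant dimension, and let $\bar m_h=m_h*\varphi$. Our measure of signal is
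$$\tau=\min_{|e|=1}\Big[\sum_{h=1}^H\{E|e^\top\nabla\bar m_h(\beta_0^\top U)|\}^2\Big]^{1/2}.$$
It is related to the smoothed gradient outer product of Yuan et al. (2023). Stein's identity gives, for bounded $a$ and any $v\in\mathbb R^p$,
$$E\{a(U)\,v^\top Z\;m_h(\beta_0^\top X)\}=\sigma E\{a(U)\,v^\top\beta_0\nabla\bar m_h(\beta_0^\top U)\}.\tag{3}$$

**Lemma 1.** *Assume (C1).*

*(a) If slicing does not shrink the central subspace, then $\tau>0$.*

*(b) For a finite mixture, let $\Omega$ be the matrix with columns $\Sigma_i^{-1}E\{(X-\mu_i)\pi_i(X)Y_h\}$. Its $d$th singular value is at most $\tau$. If all $\Sigma_i$ equal $\Sigma\preceq MI_p$, then $\lambda_d\le M\tau^2$.*

*Proof.* (a) If $\tau=0$, some unit $e$ has $e^\top\nabla\bar m_h\equiv0$ for all $h$. Gaussian convolution is injective on bounded functions, so every $m_h$ is almost everywhere invariant under shifts along $e$. Then $d-1$ directions suffice for the slices.

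(b) Differentiate $E\{m_h(\beta_0^\top X)\mid W=i\}=E\{\bar m_h(\beta_0^\top U)\mid W=i\}$ in $\mu_i$. This shows that column $(i,h)$ of $\Omega$ is $\beta_0E\{I(W=i)\nabla\bar m_h(\beta_0^\top U)\}$. Hence $|\Omega^\top\beta_0e|^2\le\sum_h\{E|e^\top\nabla\bar m_h(\beta_0^\top U)|\}^2$. Finally, $\lambda_d$ is the $d$th eigenvalue of $\Sigma^{1/2}\Omega\Omega^\top\Sigma^{1/2}$. ∎

Let $B$ have $k\le2d$ orthonormal columns, and let $f_B$ be the density of $B^\top X$. For a function $a$ with $|a|\le1$, define
$$f_{B,a}(z)=E\{a(U)\varphi(z-B^\top U)\},\qquad w_B(z)=Ee^{-|B^\top X-z|^2},\qquad \ell_B(z)=1-\log w_B(z).$$
For $A\ge1$, call a function $g$ on $\mathbb R^k$ *$A$-tame* if $|\partial^\alpha g|\le C_\alpha A^{|\alpha|}\ell_B^{C_\alpha}$ for every multi-index $\alpha$. *Tame* means $1$-tame.

**Lemma 2.** *Assume (C1) and (C2).*

*(a) We have $\ell_B(b+y)\le2\ell_B(b)+2|y|^2$, and $\int w_B^\gamma\ell_B^j\le C_{\gamma,j}$ for all $\gamma>0$ and $j\ge0$.*

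*(b) Every $\partial^\alpha f_{B,a}/f_B$ is tame. In particular, for unit $v$, so is*
$$E\{a(U)v^\top Z\mid B^\top X=z\}=-\sigma v^\top B\,\nabla f_{B,a}(z)/f_B(z).\tag{4}$$

*(c) Under (C3), $\ell_B(z)\le C(1+|z|^2)$ and $ce^{-C|z|^2}\le f_B(z)\le Ce^{-c|z|^2}$.*

*Proof.* (a) Jensen's inequality gives $w_B(b+y)\ge e^{-2|y|^2}w_B(b)^2$. By (C2), $w_B(z)\le C\sum_j\exp\{-c|z-B^\top E(X\mid G=j)|^2\}$, a sum of at most $M$ terms.

(b) Up to constants, $f_B(z)$ and $w_B(z)$ equal $E\exp(-|z-B^\top U|^2/t)$ with $t=2\sigma^2$ and $t=1+2\sigma^2$, respectively. Thus $f_B\ge cw_B^C$ by Jensen's inequality, and
$$E\big[\exp\{|z-B^\top U|^2/(2\sigma^2)\}\mid B^\top X=z\big]=\varphi(0)/f_B(z)\le e^{C\ell_B(z)}.$$
The $j$th conditional moment of $|z-B^\top U|$ is therefore at most $C_j\ell_B(z)^{j/2}$. Since $|\partial^\alpha\varphi(y)|\le C_\alpha(1+|y|)^{|\alpha|}\varphi(y)$, we get $|\partial^\alpha f_{B,a}|/f_B\le C_\alpha\ell_B^{|\alpha|/2}$. Derivatives of these ratios are polynomials in ratios of the same form. Identity (4) holds because $(I-BB^\top)Z$ is centered and independent of $(U,B^\top Z)$.

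(c) Use $w_B(z)\ge\exp(-E|B^\top X-z|^2)$, the bound $f_B\ge cw_B^C$, and the sub-Gaussian tail of $B^\top U$. ∎

Fix a smooth function $\chi$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. In any dimension, let $S_A$ be convolution with the kernel $\mathcal K_A$ whose Fourier transform is $\chi(|\omega|/A)$. This kernel is even and rapidly decreasing. It has integral one, and all its other moments vanish. Because the multiplier is radial, $S_A$ maps $m(\beta^\top\cdot)$ to $(S_Am)(\beta^\top\cdot)$ whenever $\beta$ is orthonormal.

**Lemma 3.** *Assume (C1). Let $\beta,\beta'\in\mathbb R^{p\times d}$ be orthonormal and let $|m|\le1$.*

*(a) If the directional derivatives of $F$ of each order $j\ge0$ are bounded by $C_jT^j$, with $T\ge1$, then $|E\{(m-S_Am)(\beta^\top X)F(X)\}|\le C_j(T/A)^j$ for every $j$.*

*(b) Under (C3), if $\xi=\xi(U,Z)$ is smooth in $Z$, then*
$$|E[\xi\{m(\beta^\top X)-m(\beta'^\top X)\}]|\le C\|\beta-\beta'\|_F(\|\xi\|_2+\|\nabla_Z\xi\|_2).$$

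*Proof.* (a) Shifting $Z$ gives
$$E\{m(\beta^\top X+y)F(X)\}=E\big\{m(\beta^\top X)F(X-\beta y)\,e^{y^\top\beta^\top Z/\sigma-|y|^2/(2\sigma^2)}\big\}.$$
The derivatives of order $j$ in $y$ are thus bounded by $C_jT^j$. Expand at $y=0$ and integrate against $\mathcal K_A$.

(b) By mollification we may assume that $m$ is smooth with bounded gradient. We may also assume that $\Theta=\beta'-\beta$ has norm at most $1/2$. Put $\beta_t=\beta+t\Theta$. Let $\Theta_j$ and $b_j$ be the columns of $\Theta$ and of $\beta_t(\beta_t^\top\beta_t)^{-1}$, so that $|b_j|\le2$. Gaussian integration by parts along $b_j$ gives
$$\frac{d}{dt}E\{\xi m(\beta_t^\top X)\}=\frac1\sigma\sum_jE\big[m(\beta_t^\top X)\,(b_j^\top Z-b_j^\top\nabla_Z)(\xi\,\Theta_j^\top X)\big].$$
Now apply the Cauchy–Schwarz inequality and integrate over $t\in[0,1]$. ∎

## 3 Estimating the central subspace without clustering

We look for a subspace and links whose residuals are nearly uncorrelated with a family of localized waves. Testing residuals against waves goes back to Bierens (1982), and Zhu and Zeng (2006) used Fourier methods for SDR.

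Let $\mathcal B\subseteq\mathcal O_s$ be a set of candidates. Let $\mathcal F_T$ consist of the functions
$$F(x)=(1+|\omega|)^{-1}\exp\{-|B^\top x-b|^2+i\omega^\top(B^\top x-b)\},$$
where $B$ is an orthonormal basis of the joint span of two members of $\mathcal B$, $b$ is arbitrary, and $|\omega|\le T$. Write $w_F=w_B(b)$, and let $\hat w_F$ be its sample version. Set $\kappa=1/(30d)$ and $L=\varepsilon^{-\kappa}$, and define
$$D_T(\xi)=\sup_{F\in\mathcal F_T}\frac{|E\{\xi F(X)\}|}{(w_F+\varepsilon)^\kappa},\qquad \hat D_T(\xi)=\sup_{F\in\mathcal F_T}\frac{|E_n\{\xi F(X)\}|}{(\hat w_F+\varepsilon)^\kappa}.$$
Both denominators are at least $1/L$. The estimator $(\hat\beta,\hat m)$ minimizes, up to an additive error $O(\varepsilon)$,
$$\Psi(\beta,m')=\max_{h\le H}\ \max_{T\in\{L,L^3\}}\hat D_T\{Y_h-(S_{LT}m'_h)(\beta^\top X)\}\tag{5}$$
over $\beta\in\mathcal B$ and measurable $m'_1,\dots,m'_H:\mathbb R^d\to[0,1]$. It uses neither $M$, nor $\tau$, nor the number of components.

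The two values of $T$ play different roles. The larger one forces the smoothed link to be consistent. The smaller one then gives the sharp rate, with no extra factor for the size of the class of links.

**Lemma 4.** *Assume (C1) and (C2). Let $B$ be as in the definition of $\mathcal F_T$. If $|\xi|\le1$ and $g$ is $A$-tame, then*
$$|E\{\xi g(B^\top X)\}|\le CA^{2d+1}\{D_{AL}(\xi)+\varepsilon\}.$$

*Proof.* Write $g(b+y)e^{-|y|^2}=\int g_b(\omega)e^{i\omega^\top y}d\omega$. Lemma 2(a) and integration by parts give
$$|g_b(\omega)|\le C_j\ell_B(b)^{C_j}(1+|\omega|/A)^{-j}\quad\text{for all }j.$$
Since $\int e^{-2|z-b|^2}db=(\pi/2)^{k/2}$, we have
$$g(z)=(2/\pi)^{k/2}\iint g_b(\omega)\,e^{-|z-b|^2+i\omega^\top(z-b)}\,d\omega\,db.\tag{6}$$

Put $D=D_{AL}(\xi)+\varepsilon$. For $|\omega|\le AL$,
$$|E(\xi F)|\le\min\{w_F,\,(w_F+\varepsilon)^\kappa D\}\le2w_F^{\kappa/2}D.$$
The last step is clear if $w_F\ge\varepsilon$. Otherwise, take the geometric mean of the two bounds with exponents $\kappa/2$ and $1-\kappa/2$, and use $\varepsilon\le D$. By Lemma 2(a), these frequencies in (6) contribute at most $CA^{k+1}D$.

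For $|\omega|>AL$, the expectation of $\xi$ times the wave in (6) is at most $w_B(b)$ in modulus. These frequencies contribute at most $C_jA^kL^{k-j}$, which is at most $CA^k\varepsilon$ for $j=32d$. ∎

The next lemma is proved in the Appendix.

**Lemma 5.** *Assume (C2), and let $\xi$ be a fixed function of $(X,Y)$ with $|\xi|\le C$. With high probability, the following hold for all $F\in\mathcal F_{L^3}$.*

*(a) $|(E_n-E)\xi F|\le C\varepsilon(w_F+\varepsilon)^{1/4}$.*

*(b) $|(E_n-E)rF|\le CL^{5d+1}\varepsilon(\|r\|_2+\varepsilon)$ for all $r=S_Am(\beta^\top X)-S_Am'(\beta'^\top X)$ with $A\in\{L^2,L^4\}$, $\beta,\beta'\in\mathcal O_s$ and $[0,1]$-valued $m,m'$.*

**Theorem 1.** *Assume (C1) and (C2).*

*(a) For $\mathcal B=\mathcal O_s$, with probability at least $1-e^{-K}$,*
$$\delta(\hat\beta,\beta_0)\le\frac C\tau\Big\{\frac{s\log(ep/s)}n\Big\}^{1/2}.$$
*In particular, (2) holds for every mixture of at most $M$ components with a common $\Sigma$ whose eigenvalues lie in $[1/M,M]$.*

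*(b) If (C3) holds and $\mathcal B\subset\mathcal O_s$ is a fixed finite set, then with the same probability*
$$\delta(\hat\beta,\beta_0)\le C\tau^{-1}\big\{\varepsilon+\min_{\beta\in\mathcal B}\delta(\beta,\beta_0)\big\}.$$

*Proof.* In case (a) let $\beta_1=\beta_0$, and in case (b) let $\beta_1$ be the closest candidate. Put $\delta_1=\delta(\beta_1,\beta_0)$ and $\bar\varepsilon=\varepsilon+\delta_1$. Rotate $\beta_0$ so that $\|\beta_1-\beta_0\|_F\le\delta_1$.

We work on the event of Lemma 5 for $\xi=1$ and for the $2H$ variables $\xi_{h,T}=Y_h-S_{LT}m_h(\beta_1^\top X)$. On it $|\hat w_F-w_F|\le C\varepsilon$, so the denominators of $D_T$ and $\hat D_T$ are comparable.

*Step 1: the criterion is small at the truth.* We have $\|F\|_2+\|\nabla F\|_2\le Cw_F^{1/2}$. Lemma 3 therefore gives
$$|E(\xi_{h,T}F)|\le C\delta_1w_F^{1/2}+C\varepsilon/L,$$
where Lemma 3(b) is needed only if $\delta_1>0$. By Lemma 5(a), $\Psi(\beta_1,m)\le C\bar\varepsilon$. Hence also $\Psi(\hat\beta,\hat m)\le C\bar\varepsilon$.

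Fix $h$, and let $B$ be an orthonormal basis of the joint span of $\hat\beta$ and $\beta_1$. Define $\rho$ and $r_T$ by
$$\rho(B^\top x)=\hat m_h(\hat\beta^\top x)-m_h(\beta_1^\top x),\qquad r_T=S_{LT}\rho.$$
Inside expectations these are evaluated at $B^\top X$, with the sample held fixed. The triangle inequality gives $\hat D_T(r_T)\le C\bar\varepsilon$. By Lemmas 5(b) and 3(a),
$$D_T(\rho)\le C\bar\varepsilon+CL^{5d+2}\varepsilon(\|r_T\|_2+\varepsilon),\qquad T\in\{L,L^3\}.\tag{7}$$
As $r_T$ is bounded, this implies $D_{L^3}(\rho)\le CL^{5d+2}\bar\varepsilon$.

*Step 2: the smoothed link is consistent.* Let $A=L^2$ and $r=r_L=S_A\rho$. Since $\mathcal K_A$ is even,
$$\|r\|_2^2=\iint\rho(z)\,\mathcal K_A(y)\,r(z-y)f_B(z-y)\,dy\,dz.$$
Expand $f_B(z-y)$ about $z$ up to degree $j-1$, with $j=30d$. Each derivative of $f_B$ has bounded Lebesgue $L^1$ norm, so the remainder contributes at most $CA^{-j}\le C\varepsilon$. The main term is $E(\rho g)$, where
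$$g(z)=\sum_{|\alpha|<j}\frac{\partial^\alpha f_B(z)}{\alpha!\,f_B(z)}\int\mathcal K_A(y)(-y)^\alpha r(z-y)\,dy .$$
This function is $A$-tame, by Lemma 2(b) and the bound $|\partial^\alpha r|\le C_\alpha A^{|\alpha|}$. Lemma 4 now gives
$$\|r_L\|_2^2\le CL^{4d+2}\{D_{L^3}(\rho)+\varepsilon\}\le CL^{9d+4}\bar\varepsilon.$$

*Step 3: the sharp bound.* Insert this in (7) with $T=L$. Since $L^{19d+8}\varepsilon\le1$ and $\varepsilon\le\bar\varepsilon$, we obtain $D_L(\rho)\le C\bar\varepsilon$. By Lemma 4 with $A=1$,
$$|E(\rho g)|\le C\bar\varepsilon\quad\text{for every tame }g.\tag{8}$$

*Step 4: identification.* Take a unit vector $v$ with $\hat\beta^\top v=0$, and let $a(U)$ be the sign of $v^\top\beta_0\nabla\bar m_h(\beta_0^\top U)$. By (4) and (8),
$$|E\{a(U)v^\top Z\,\rho\}|\le C\bar\varepsilon .$$
The term $\hat m_h(\hat\beta^\top X)$ contributes nothing, because $v^\top Z$ is centered and independent of $(U,\hat\beta^\top Z)$. By Lemma 3(b), replacing $\beta_1$ with $\beta_0$ in the other term costs at most $C\delta_1$. Hence (3) gives
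$$E|v^\top\beta_0\nabla\bar m_h(\beta_0^\top U)|\le C\bar\varepsilon .$$
This holds for every $h$, so $\tau|\beta_0^\top v|\le C\bar\varepsilon$. Finally, $\delta(\hat\beta,\beta_0)\le(2d)^{1/2}\sup_v|\beta_0^\top v|$ over such $v$. The bound (2) follows from Lemma 1(b). ∎

The bound (2) is smaller than (1) by a factor of order at least $(s_1/\lambda_d)^{1/2}$. It gives consistency as soon as $n\lambda_d\gg s\log(ep/s)$. By Lemma 1(a), the estimator also recovers every direction that survives slicing, including those missed by SIR in every component.

The slices may be estimated. If $Y$ is continuous and the cut points are quantiles of a held-out half of the sample, Theorem 1 applies conditionally. By (3) and the Cauchy–Schwarz inequality, $\tau$ changes by $O_P(n^{-1/4})$. This is negligible when $n\lambda_d^2\to\infty$, which the conditions behind (1) imply.

## 4 Optimality under the mixture model

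The lower bound holds separately for each mixture of bounded spread. The proof is a packing argument of the kind used by Lin et al. (2021) for normal predictors.

**Theorem 2.** *Fix a law of $(X,W)$ satisfying (C1) and (C3). Let $H>d$, $d<s\le p$ and $0<t\le c$. There is a finite family of models with this law, with $\beta_0\in\mathcal O_s$, equally likely slices and $\tau\ge t$, over which every estimator satisfies*
$$\max\ P\{\delta(\hat\beta,\beta_0)\ge c\min(1,\varepsilon/t)\}\ge1/7.$$
*This holds even if the estimator knows the law of $(X,W)$ and observes the labels. If there are $q$ components with a common $\Sigma$, these models have $\lambda_d\ge t^2/(Mq)$.*

*Proof.* For $\beta\in\mathcal O_s$ with columns $b_h$, draw the slice given $(X,W)$ with probabilities
$$m_h(\beta^\top X)=H^{-1}+\vartheta\{\tanh(b_h^\top X)-E\tanh(b_h^\top X)\},\qquad h\le d.$$
Set $m_h=1/H$ for $h>d+1$, and let $m_{d+1}$ take the remaining probability. Within a slice, let $Y$ be uniform.

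By (C3), $E\tanh'(b_h^\top X)\ge c_0>0$. Take $\vartheta=t/c_0$. For small $t$ all probabilities exceed $1/(2H)$, and $\tau\ge t$. The formula for $\Omega$ in the proof of Lemma 1 and the Cauchy–Schwarz inequality give $\Omega\Omega^\top\succeq(t^2/q)\beta\beta^\top$. This proves the claim on $\lambda_d$.

There are $N\ge2$ unit vectors $\theta$, supported on the last $p-d$ coordinates, that are $(s-d)$-sparse and $1/2$-separated, with $\log N\ge cK$. If $p-d\ge4(s-d)$, this is the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10). Otherwise, pack the unit sphere of $\mathbb R^{s-d}$.

For $r\le1/2$, let $\beta_\theta$ have columns $e_1,\dots,e_{d-1}$ and $(1-r^2)^{1/2}e_d+r\theta$. These subspaces are $r/2$-separated in $\delta$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and use that $\tanh$ is Lipschitz. Any two of the $n$-sample laws then have divergence at most $Cnt^2r^2$. This is at most $\frac12\log N$ for $r=c\min(1,\varepsilon/t)$.

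Birgé's inequality (Massart, 2007, Corollary 2.18) states that, among $N$ laws with divergences at most $\bar K$, the smallest probability of correct identification is at most $\max\{2e/(2e+1),\,\bar K/\log N\}$. Here this is less than $6/7$. ∎

Thus, for fixed $q$ and $H>d$, the minimax rate over models with $\lambda_d\ge\lambda$ is $\min[1,\{s\log(ep/s)/(n\lambda)\}^{1/2}]$ for every $\lambda$ below a constant.

## 5 An extension towards polynomial-time implementation

In this section we assume (C1), (C3) and $\tau\ge\tau_0$ for a fixed $\tau_0>0$. The algorithms may use $M$ and $\tau_0$, and constants may depend on $\tau_0$. They depend on the small parameter $\eta$ below only when written $C_\eta$ or $c_\eta$. We count an eigendecomposition, or a convex quadratic or second-order cone program of polynomial size, as a polynomial-time step.

If $\mathcal B$ has bounded size, (5) can be minimized in polynomial time. Take the links constant on cubes of side $\varepsilon^2$, and zero on cubes farther than $L$ from all projected observations. This changes $S_{LT}m'$ at the observations by at most $CL^4\varepsilon^2$. Also restrict $(b,\omega)$ to a grid of mesh $\varepsilon^2$, with $b$ within distance $L$ of a projected observation. The ratio defining $\hat D_T$ is $CL$-Lipschitz in $(b,\omega)$, and is at most $CLe^{-L^2}$ for the omitted $b$. So $\Psi$ changes by $O(\varepsilon)$, and for each $\beta$ what remains is a second-order cone program.

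### 5.1 Refining a pilot estimator

We solve an estimating equation of the type studied by Li and Dong (2009) and Ma and Zhu (2012). The Newton steps take the form of the Dantzig selector (Candès and Tao, 2007).

Let $\mathcal N=\{\beta:\|\beta-\beta_0\|_F\le1/2\}$. For $\beta\in\mathcal N$, let $f_\beta$ be the density of $\beta^\top X$, and put $m_{\beta,h}(z)=E(Y_h\mid\beta^\top X=z)$. For smooth, compactly supported $\phi$, define
$$R_{\phi,h}(\beta)=E[Y_h\,\phi(\beta^\top X)\{X-E(X\mid\beta^\top X)\}].$$
It vanishes whenever $\beta$ spans the central subspace. Define the linear map $J_{\phi,h}(\beta):\mathbb R^{p\times d}\to\mathbb R^p$ by
$$v^\top J_{\phi,h}(\beta)\Theta=\int m_{\beta,h}\,u,\qquad u=\operatorname{div}\{\phi f_\beta\operatorname{cov}(\Theta^\top X,v^\top X\mid\beta^\top X=\cdot\,)\}.\tag{9}$$

**Lemma 6.** *(a) On $\mathcal N$, the map $J_{\phi,h}$ is bounded and Lipschitz in operator norm, and $R_{\phi,h}$ has a bounded second derivative, with constants $C_\phi$. The derivative of $R_{\phi,h}$ at $\beta_0$ is $J_{\phi,h}(\beta_0)$.*

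*(b) There is a finite set $\Phi$ of such functions $\phi$, depending only on $(M,d,H,\tau_0)$, such that*
$$\max_{\phi\in\Phi,\,h}|\Theta^\top J_{\phi,h}(\beta_0)\Theta|\ge c\|\Theta\|_F^2\quad\text{whenever }\beta_0^\top\Theta=0.$$

*Proof.* (a) Given $U$, the vector $\beta^\top X$ is $N(\beta^\top U,\sigma^2\beta^\top\beta)$. Given also $\beta^\top X=z$, the vector $X$ is normal with mean $U+\beta(\beta^\top\beta)^{-1}(z-\beta^\top U)$ and covariance $\sigma^2\{I-\beta(\beta^\top\beta)^{-1}\beta^\top\}$. Differentiate under the expectation over $U$, using (C3), and note that $f_\beta$ is bounded below on bounded sets. For unit $v,v'$, it follows that
$$f_\beta(z),\quad 1/f_\beta(z),\quad E(v^\top X\mid\beta^\top X=z),\quad\operatorname{cov}(v^\top X,v'^\top X\mid\beta^\top X=z)\tag{10}$$
have derivatives of each order, in $z$ and along unit directions in $\beta$, that are uniformly bounded on bounded sets of $z$.

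Now $v^\top J_{\phi,h}\Theta=E\{Y_h(u/f_\beta)(\beta^\top X)\}$. Also $v^\top R_{\phi,h}=E(Y_hF_\beta)$, where $F_\beta=\phi(\beta^\top X)\{v^\top X-E(v^\top X\mid\beta^\top X)\}$. Differentiating under these expectations gives the regularity claims.

Let $\dot F$ be the derivative of $F_\beta$ at $\beta_0$ along $\Theta$. For bounded smooth $m$ with bounded gradient, differentiate the identity $E\{m(\beta^\top X)F_\beta\}=0$ and integrate by parts. This gives $E\{m(\beta_0^\top X)\dot F\}=\int mu$. The identity extends to $m=m_h$ by dominated convergence.

(b) Let $\|\Theta\|_F=1$, and let $\Theta=N\Lambda V^\top$ be its thin singular value decomposition, so that $\Lambda_{11}\ge d^{-1/2}$. Write $f=f_{\beta_0}$. By the definition of $\tau$, there are $h$ and $|a|\le1$ with $\int m_hV_1^\top\nabla f_{\beta_0,a}\ge\tau_0H^{-1/2}$, where $V_1$ is the first column of $V$.

The integral of $|f_{\beta_0,a}|+|\nabla f_{\beta_0,a}|$ outside a large ball is uniformly small. Multiplying $f_{\beta_0,a}/f$ by a fixed smooth cutoff therefore gives a function $g$, with fixed compact support and bounded derivatives, such that
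$$\int m_h\operatorname{div}(fgV_1)\ge\tau_0/(2H^{1/2}).$$

Let $\Gamma(z)=\operatorname{var}(N^\top X\mid\beta_0^\top X=z)$. Since $\beta_0^\top N=0$, we have $\Gamma\succeq\sigma^2I$. For $0<\theta\le d^{-1/2}$, let $\mathcal I=\{j:\Lambda_{jj}\ge\theta\}$, and put
$$\boldsymbol\phi=(\phi_1,\dots,\phi_d)^\top=g\,V_{\mathcal I}\Lambda_{\mathcal I\mathcal I}^{-1}\Gamma_{\mathcal I\mathcal I}^{-1}e_1 .$$
Then
$$V\Lambda\Gamma\Lambda V^\top\boldsymbol\phi=g\Lambda_{11}V_1+gV_{\mathcal I^c}\Lambda_{\mathcal I^c\mathcal I^c}\Gamma_{\mathcal I^c\mathcal I}\Gamma_{\mathcal I\mathcal I}^{-1}e_1 .$$
By (10), the last term has $C^1$ norm at most $C\theta$. With $\Theta_j$ the columns of $\Theta$, we get
$$\sum_j\Theta_j^\top J_{\phi_j,h}(\beta_0)\Theta=\int m_h\operatorname{div}(fV\Lambda\Gamma\Lambda V^\top\boldsymbol\phi)\ge\frac{\tau_0}{2(dH)^{1/2}}-C\theta\ge c$$
for a small fixed $\theta$. The $\phi_j$ have a fixed compact support and bounded $C^2$ norm, so they lie in a fixed totally bounded subset of $C^1$. The displayed sum is $C$-Lipschitz in $\boldsymbol\phi$ for the $C^1$ norm. Take $\Phi$ to be a sufficiently fine finite net of smooth functions. ∎

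We drop the subscripts $\phi\in\Phi$ and $h$. Let $\|x\|_{(s)}$ be the largest Euclidean norm of $s$ entries of $x$, maximized also over $(\phi,h)$. Put
$$\mathcal C=\{\Theta:\|\Theta\|_1\le2(sd)^{1/2}\|\Theta\|_F\}.$$
Sorting entries into blocks of size $s$ shows that each column of $\Theta\in\mathcal C$ is a sum of $s$-sparse vectors whose norms add up to at most $C\|\Theta\|_F$. In particular,
$$|\Theta^\top x|\le C\|\Theta\|_F\|x\|_{(s)},\qquad\Theta\in\mathcal C.\tag{11}$$

**Lemma 7.** *Fix $\beta\in\mathcal N$ and $0<\eta<1$. In polynomial time one can compute $\hat R(\beta)$ and $\hat J$ such that, with high probability:*

*(a) if $n\ge CK$, then $\|\hat R(\beta)-R(\beta)\|_{(s)}\le C\varepsilon$;*

*(b) if $n\ge C_\eta K$, then $\|\{\hat J-J(\beta)\}\Theta\|_{(s)}\le C\eta\|\Theta\|_F$ for all $\Theta\in\mathcal C$.*

*Proof.* The predictor $z=\beta^\top X$ satisfies (C1) and (C3) with constant $4M$. On half of the sample, minimize (5) for this predictor, with $p=s=d$, $\mathcal B=\{I_d\}$ and the present $K$. The bound (8) does not involve $\tau$, and gives
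$$|E\{(\hat m_h-m_{\beta,h})(z)\,g(z)\}|\le C\varepsilon\tag{12}$$
for every $g$ with bounded derivatives of all orders. Below, $E_n$ refers to the other half.

(a) Put $\hat R(\beta)=E_n[\{Y_h-\hat m_h(z)\}\phi(z)X]$. Its conditional bias along a unit vector $v$ is $E\{(m_{\beta,h}-\hat m_h)\phi E(v^\top X\mid z)\}$. This is $O(\varepsilon)$ by (10) and (12). The summands are sub-Gaussian, so a union bound over a net of the $s$-sparse unit vectors bounds the fluctuation by $C\varepsilon$.

(b) Let $\tilde m_h=S_{1/\eta}\hat m_h$. Cover the supports of $\Phi$ by disjoint cubes of side $\eta^2$, and let $\bar X(z)$ be the sample mean of $X$ in the cube containing $z$. Put
$$\hat J\Theta=-E_n[\phi(z)\{X-\bar X(z)\}X^\top\Theta\nabla\tilde m_h(z)].$$
Take a unit $s$-sparse $v$ and a unit $\Theta$ with $s$-sparse columns. There are at most $C_\eta$ cubes, each of probability at least $c_\eta$. By Bernstein's inequality and a net, replacing all sample means in $v^\top\hat J\Theta$ by population means costs at most $C_\eta\varepsilon\le\eta$, uniformly in $(v,\Theta)$.

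Next replace the cube mean of $v^\top X$ by $E(v^\top X\mid z)$. This costs at most $C\eta$, by (10) and $|\nabla\tilde m_h|\le C/\eta$. Integration by parts turns the result into $\int\tilde m_hu$, with $u$ as in (9). Finally,
$$\Big|\int(\tilde m_h-\hat m_h)u\Big|\le\int|S_{1/\eta}u-u|\le C\eta,\qquad\Big|\int(\hat m_h-m_{\beta,h})u\Big|\le C\varepsilon,$$
the latter by (12). The block decomposition extends the bound to $\mathcal C$. ∎

**Theorem 3.** *There are constants $\eta_0,C>0$ with the following property. Suppose $n\ge CK$, and let a pilot $\check\beta$, independent of the sample, satisfy $\delta(\check\beta,\beta_0)\le\eta_0$. Then a polynomial-time algorithm returns $\hat\beta$ with $\delta(\hat\beta,\beta_0)\le C\{s\log(ep/s)/n\}^{1/2}$, with probability at least $1-e^{-K}$.*

*Proof.* Keep the $s$ largest rows of an orthonormal basis of the pilot, and take the polar factor. Each operation at most doubles the Frobenius distance to $\beta_0$. So we obtain $\tilde\beta\in\mathcal O_s$ with $\|\tilde\beta-\beta_0\|_F\le\eta:=4\eta_0$.

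The matrix $\beta_*=\beta_0(\tilde\beta^\top\beta_0)^{-1}$ has at most $sd$ nonzero entries. It satisfies $\tilde\beta^\top\beta_*=I_d$, $R(\beta_*)=0$ and $\|\beta_*-\tilde\beta\|_F\le3\eta$.

Compute $\hat J$ at $\tilde\beta$ from half of the sample. If $\tilde\beta^\top\Theta=0$, then $\|\beta_0^\top\Theta\|_F\le\eta\|\Theta\|_F$. For small $\eta$, Lemma 6, (11) and Lemma 7(b) therefore give a constant $c_1$, free of $\eta$, with
$$\|\hat J\Theta\|_{(s)}\ge c_1\|\Theta\|_F\quad\text{for all }\Theta\in\mathcal C\text{ with }\tilde\beta^\top\Theta=0.\tag{13}$$

Let $T$ be the largest integer with $2^T\varepsilon\le c\eta^2$, and put $r_t=4\eta2^{-t}$ and $\beta^{(0)}=\tilde\beta$. For $t=0,\dots,T-1$, compute $\hat R(\beta^{(t)})$ from $\lfloor2^{t-T-1}n\rfloor$ fresh observations, with $2^{T-t}K$ in place of $K$. Let $\beta^{(t+1)}$ minimize $\|\beta\|_1$ subject to
$$\tilde\beta^\top\beta=I_d,\qquad\|\hat R(\beta^{(t)})+\hat J(\beta-\beta^{(t)})\|_{(s)}\le c_1r_t/4.$$
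This is a second-order cone program.

We show by induction that $\beta^{(t)}-\beta_*$ lies in $\mathcal C$ and has norm at most $r_t$. This holds for $t=0$. Given it for $t$, Lemma 7(a) bounds the error of $\hat R(\beta^{(t)})$ by $C2^{T-t}\varepsilon\le\eta r_t$. With Lemmas 6(a) and 7(b), this gives
$$\|\hat R(\beta^{(t)})+\hat J(\beta_*-\beta^{(t)})\|_{(s)}\le C\eta r_t\le c_1r_t/4$$
for small $\eta$. So $\beta_*$ is feasible. Hence $\|\beta^{(t+1)}\|_1\le\|\beta_*\|_1$, which puts $\beta^{(t+1)}-\beta_*$ in $\mathcal C$. By (13), its norm is at most $r_t/2$.

The failure probabilities decay doubly exponentially in $T-t$, so they can be summed. Return $\beta^{(T)}$, and note that $r_T\le C_\eta\varepsilon$. ∎

In the setting of Luo and Guo, suppose that $\lambda_d$ is bounded away from zero and that the distances between the centers are bounded. Their estimator, computed on a separate part of the sample, is then a valid pilot. Theorem 3 removes the factor $s_1^{1/2}$ from (1) at polynomial cost, with no further condition on $n$.

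### 5.2 Constructing a pilot estimator

A pilot can also be found without clustering. We fit sparse polynomials, keep the directions along which they vary, and search that space exhaustively. This scheme combines the outer product of gradients (Xia et al., 2002) with a device of Diakonikolas et al. (2021) for normal predictors. Under a mixture, the best polynomial of a given degree need not depend on $\beta_0^\top X$ alone. A standard energy-increment argument shows that it nearly does at some bounded degree.

**Theorem 4.** *There are constants $k_*,C$, depending only on $(M,d,H,\tau_0)$, with the following property. If $n\ge C\{s\log(ep/s)\}^{k_*}$, then an algorithm with running time $C(np)^{k_*}$ and no pilot returns $\hat\beta$ with $\delta(\hat\beta,\beta_0)\le C\{s\log(ep/s)/n\}^{1/2}$, with probability at least $1-e^{-K}$.*

*Proof.* Split the sample into three parts. Fix a small $\eta>0$ and write $z=\beta_0^\top X$. Let $Q_{k,h}$ be the $L^2$ projection of $m_h(z)$ onto the polynomials in $z$ of degree at most $k$. By Lemma 2(c), its coefficients are bounded by $C_k$. As a polynomial in $X$, its coefficients therefore have $\ell_1$ norm at most $A_ks^{k/2}$, for a constant $A_k$.

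*Step 1: choice of degrees.* By Lemma 2(c), the law of $z$ is dominated by a multiple of a fixed normal law. Polynomials are dense in the $L^2$ space of that law, so its relatively compact subsets are uniformly approximable by polynomials.

The functions (4) with $B=\beta_0$, and their gradients, are bounded by $C(1+|z|)^C$. They thus lie in a fixed relatively compact set. Choose $k_1$ so that each is within $\eta$, in $\|\cdot\|_2$, of a polynomial of degree at most $k_1$.

Given $k=k_j$, choose a radius $r_k$ such that $\|(m_h-Q_{k,h})I(|z|>r_k)\|_2\le\eta$ in every model. Consider a polynomial $P$ on $\mathbb R^p$ of degree at most $k$ with $\|P\|_2\le3$, and put $\bar P(z)=E(P\mid z)$. Then
$$f_{\beta_0}(z)\bar P(z)=E\big[\varphi(z-\beta_0^\top U)\,P_U\{(z-\beta_0^\top U)/\sigma\}\big],$$
where $P_U(y)=E(P\mid U,\beta_0^\top Z=y)$. The polynomial $P_U$ has degree at most $k$ and coefficients bounded by $C_kE(P^2\mid U)^{1/2}$. Thus $\bar P$ is bounded and Lipschitz on $|z|\le r_k$, with constants depending only on $(M,d,k,\eta)$. By the Arzelà–Ascoli theorem, there is $k_{j+1}>k$ such that every such $\bar PI(|z|\le r_k)$ is within $\eta$ of a polynomial in $z$ of degree at most $k_{j+1}$.

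These degrees depend only on $(M,d,\eta)$. Let $j_*=\lceil\eta^{-2}\rceil$ and $\bar k=k_{j_*}$.

*Step 2: polynomial regression.* For each $h$ and each $k\in\{k_1,\dots,k_{j_*}\}$, use the first part of the sample to minimize $E_n\{Y_h-P(X)\}^2$. The minimum is over polynomials of degree at most $k$ with coefficient $\ell_1$ norm at most $A_ks^{k/2}$. Call the minimizer $\hat P_{k,h}$, and put
$$\hat\Xi=\sum_{k,h}E_n(\nabla\hat P_{k,h}\nabla\hat P_{k,h}^\top).$$
Define $\Xi$ in the same way with $E$ in place of $E_n$.

A monomial of degree at most $2\bar k$ has $L^r$ norm at most $C_\eta r^{\bar k}$, and there are at most $e^{C_\eta K}$ of them. Apply the Marcinkiewicz–Zygmund and Markov inequalities with $r=C_\eta K$. With high probability, all these monomials, and their products with the $Y_h$, have sampling error at most $C_\eta K^{\bar k+1/2}n^{-1/2}$. For $n\ge C_\eta K^{4\bar k+1}$ it follows that
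$$\|m_h-\hat P_{k,h}\|_2^2\le\|m_h-Q_{k,h}\|_2^2+\eta,\qquad\|\hat\Xi-\Xi\|_1\le\eta.\tag{14}$$
In particular $\|\hat P_{k,h}\|_2\le3$. The Hermite expansion in $Z$ gives $E|\nabla P|^2\le k\sigma^{-2}\|P\|_2^2$ for any $P$ of degree at most $k$. Hence $\operatorname{tr}\hat\Xi\le C_\eta$.

*Step 3: a good degree.* Fix $h$ and drop it from the notation. The increments $Q_{k_{j+1}}-Q_{k_j}$ are orthogonal, and their squared norms sum to at most one. So for some $j\le j_*$, the degrees $k=k_j$ and $k'=k_{j+1}$ satisfy $\|Q_{k'}-Q_k\|_2\le\eta$.

Let $\psi=m-Q_k$ and $\bar P=E(\hat P_k\mid z)$. Let $Q'$ be the polynomial that approximates $\bar PI(|z|\le r_k)$ in Step 1, so that $\|Q'\|_2\le4$. Then
$$E(\psi\bar P)=E\{\psi\bar PI(|z|>r_k)\}+E[\psi\{\bar PI(|z|\le r_k)-Q'\}]+E\{(Q_{k'}-Q_k)Q'\}\le3\eta+\eta+4\eta .$$
Expanding the square in (14) gives
$$\|\hat P_k-Q_k\|_2^2\le\eta+2E(\psi\bar P)\le17\eta.$$
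Also, for unit $v$ and $|a|\le1$, we have $|E\{a(U)v^\top Z\,\psi\}|\le\eta$. This follows from (4), because $\psi$ is orthogonal to the polynomials in $z$ of degree at most $k_1$. Stein's identity for $\hat P_k$ now gives
$$|E\{a(U)v^\top Z\,m(z)\}|\le\sigma\|v^\top\nabla\hat P_k\|_2+6\eta^{1/2}.$$
Combining this with (3) for all $h$, we obtain
$$\tau|\beta_0^\top v|\le C\{(v^\top\Xi v)^{1/2}+\eta^{1/2}\}\quad\text{for all unit }v.\tag{15}$$

*Step 4: search and refinement.* Let $\mathcal V$ be spanned by the eigenvectors of $\hat\Xi$ with eigenvalues above $\eta$. Then $\dim\mathcal V\le C_\eta$. By (14) and (15), $\beta_0$ is within $C\eta^{1/2}$ of its projection on $\mathcal V$.

Take an $\eta^{1/2}$-net of the $p\times d$ matrices with columns in $\mathcal V$ and Frobenius norm at most $d^{1/2}$. Truncate and orthonormalize its members as in the proof of Theorem 3, discarding those of deficient rank. This gives a list $\mathcal B\subset\mathcal O_s$ of size at most $C_\eta$, one member of which is within $C\eta^{1/2}$ of $\beta_0$.

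Theorem 1(b), applied to the second part of the sample, selects a pilot with error at most $C(\varepsilon+\eta^{1/2})$. This is at most $\eta_0$ for a small fixed $\eta$. Apply Theorem 3 to the third part. ∎

## 6 Discussion

An unknown normal mixture leaves the minimax rate for a sparse central subspace the same as if the mixture and its labels were known. The factor $s_1$ in (1), and the assumptions of separation and equal covariance, are needed only by the clustering step.

Several limitations remain. Our constants depend on $d$ and $H$. The sharp dependence on a vanishing signal, and the freedom from (C3), are proved only for the exhaustive search. The exponent $k_*$ in Theorem 4 is not explicit and may be very large, so that theorem establishes tractability only in principle, and we report no numerical study. Some dependence of $k_*$ on $\tau_0$ is to be expected. Already for normal $X$ and $s=p$, there are links for which statistical query algorithms need an arbitrarily high power of $p$ samples (Damian et al., 2024).

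## Appendix: Proof of Lemma 5

**Nets for the test functions.** The function $g(y,\omega)=(1+|\omega|)^{-1}e^{-|y|^2+i\omega^\top y}$ is bounded by one and is globally Lipschitz. We have $F(X)=g(B^\top X^\circ-b_G,\omega)$, where $b_j=b-B^\top E(X\mid G=j)$. We treat the $b_j$, of which there are at most $M$, as free parameters. This removes all dependence on the locations of the groups.

Fix $0<t\le1$. If $|\omega|\ge1/t$, then $|g|\le t$. If $|b_j|\ge1/t$, then $|g(y-b_j,\omega)|\le t(1+|y|)$. Project $\omega$ and the $b_j$ onto the ball of radius $1/t$. Then round them and $B$ to $t$-nets, keeping the support of $B$, which has at most $2s$ rows. This gives an approximation $F^t$, from a class of log-cardinality at most $CK\log(2/t)$, with
$$|F-F^t|\le Ct(1+|B^\top X^\circ|+|\Delta^\top X^\circ|).\tag{16}$$
Here $\Delta$ has at most $2s$ nonzero rows and $\|\Delta\|_F\le1$. By (C2), the right side has sub-Gaussian norm at most $Ct$.

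**Part (a).** Let $t_j=2^{-j}$. Apply Bernstein's inequality to the net functions, and the sub-Gaussian tail bound to successive differences. Take a union bound at level $j$ with exponent $CK(j+1)$. With high probability, for all $j\ge0$ and all $F$,
$$|(E_n-E)\xi F^{t_j}|\le C(j+1)\varepsilon(\|F^{t_j}\|_2+\varepsilon),\qquad|(E_n-E)\xi(F^{t_{j+1}}-F^{t_j})|\le C(j+1)\varepsilon t_j .$$
Choose $l$ with $t_l\le(w_F+\varepsilon)^{1/2}<2t_l$. Since $\|F\|_2^2\le w_F$, we have $\|F^{t_l}\|_2+\varepsilon\le Ct_l$. Summing from level $l$ gives the bound $C(l+1)t_l\varepsilon\le Ct_l^{1/2}\varepsilon$, as claimed.

**Part (b).** We can write $S_Am(\beta^\top X)=u_G(\beta^\top X^\circ)$, where each $u_j$ is a translate of $S_Am$ and satisfies $|\partial^\alpha u_j|\le C_\alpha L^{4|\alpha|}$.

We use the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1): the functions on $[0,1]^d$ whose derivatives up to order $k$ are bounded by $A'$ have sup-norm $t$-entropy at most $C_k(A'/t)^{d/k}$. Rescale, and take $k=60d^2$. The $u_j$ then have an $\varepsilon^2$-net on $[-L,L]^d$, drawn from the same class, of log-cardinality at most
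$$C(L^{5k}\varepsilon^{-2})^{d/k}=CL^{5d+1}.$$

Round $\beta$ and $\beta'$ to $\varepsilon^3$-nets with the same supports. Round the $u_j$ and $u_j'$ to the net just constructed, and replace $F$ with $F^{\varepsilon^2}$. The resulting class of products has log-cardinality at most $N=CL^{5d+1}K$. Bernstein's inequality bounds its deviations by $C\{\|r\|_2(N/n)^{1/2}+N/n\}$, with $r$ the rounded function. This is of the required order.

By (16) and $L^4\varepsilon\le1$, the rounding errors in $r$ and in $rF$ are bounded by a fixed number of terms of the forms
$$C\varepsilon^2(1+|v^\top X^\circ|)\qquad\text{and}\qquad C\,I(|\beta^\top X^\circ|>L).$$
Here $v$ is a $2s$-sparse unit vector and $\beta$ belongs to the net. By (C2), both have $L^2$ norm at most $C\varepsilon^2$. With high probability, $E_n(v^\top X^\circ)^2\le C$ for all such $v$, by Bernstein's inequality and a net. Bernstein's inequality also bounds the sample means of the indicators by $C(\varepsilon^2+N/n)$. The rounding therefore contributes at most $CL^{5d+1}\varepsilon^2$. ∎
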